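# A SHORT CONVERGENCE PROOF OF THE SOR METHOD FOR STRICTLY CONVEX QUADRATIC PROGRAMS WITH INTERVAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Shimazu, Fukushima and Ibaraki proposed an SOR version of Hildreth's algorithm for feasible, strictly convex quadratic programs with interval constraints. They proved that it converges to the solution, eventually at a linear rate, when the relaxation parameter lies in $(0,2)$ and the rows are chosen almost cyclically. We give a short, self-contained proof of this theorem. The iterates are sorted by the signs of their dual variables, and each infinite class is shown to be a Cauchy sequence. This one estimate yields both convergence and the error bound needed for the rate. No duality theorem, Hoffman-type bound or earlier convergence theorem is used.

## 1 Introduction

We are concerned with the problem

$$\mathrm{P}:\qquad \min\ \tfrac12\|x-x^0\|_Q^2\qquad \text{s.t.}\quad \gamma\le Ax\le\delta .$$

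Here $Q$ is an $n\times n$ symmetric positive definite matrix, $\|x\|_Q^2=\langle Qx,x\rangle$, and $A$ is an $m\times n$ matrix with nonzero rows $a_1,\dots,a_m$, regarded as vectors in $R^n$. We assume that P is feasible and write $x^*$ for its unique solution. The cases $\gamma_i=\delta_i$, $\gamma_i=-\infty$ and $\delta_i=+\infty$ are allowed, so equations and one-sided inequalities are included.

Hildreth's algorithm [5] handles one-sided constraints by visiting one row at a time. Lent and Censor [8] introduced a relaxation parameter $\omega$, and Herman and Lent [4] treated intervals with one dual variable per row. Shimazu, Fukushima and Ibaraki [12] combined the two modifications. Their main result [12, Theorems 4.3 and 4.4] says that, for $0<\omega<2$ and an almost cyclic choice of rows with constant $C$, the iterates converge to $x^*$ and satisfy

$$\|x^{(k+C)}-x^*\|_Q\le\rho\,\|x^{(k)}-x^*\|_Q \tag{1}$$

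for some $\rho\in(0,1)$ and all large $k$.

Their proof has two stages. Convergence is obtained, following [8], from an auxiliary algorithm with split dual variables and the Lipschitz behavior of perturbed polyhedra. Convergence is then used to identify active constraints and derive the rate, following Iusem and De Pierro [7]. The analyses of Dykstra's algorithm for polyhedra by Deutsch and Hundal [2] and Pang [10] also work near the solution, and so rely on a separate proof of convergence. Another approach goes through error bounds for the dual problem, which rest on Hoffman's theorem [6]; see Luo and Tseng [9], Wang and Lin [13] and, for exact cyclic minimization over a box, Gladin and Ibodova [3]. Park [11] recently determined the sharp contraction factor of the dual objective in Dykstra's algorithm. Contraction of the dual objective gap bounds the primal error by a geometric sequence, but a further argument is needed to obtain (1).

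We prove the full result of [12] in one stage. The closest earlier arguments are those of [7] and [10, Section 5], and several ingredients are borrowed. Our function $V_k$ is twice the usual dual gap, in the form given in [10, (1.5)]. Our vector $y^{(k)}$ replaces the slack vectors of [8, 12]. The constant $\mu$ of Lemma 2.1 and the estimate from the last visit to a row come from [7], and the finiteness of the family of index sets is exploited in [2, 7, 9].

The simplification is in Lemma 4.2. In [7, 10, 12], the inequality defining $\mu$ is applied to $x^{(k)}-x^*$, which requires knowing beforehand that this vector lies in a suitable span of rows. We apply it to the difference of two iterates whose dual variables have the same signs. This difference lies in the span automatically. Convergence, identification of active constraints and the error bound then follow together.

Section 2 recalls the almost cyclic rule and a fact of linear algebra. Section 3 states the algorithm. Section 4 proves convergence and the linear rate, and Section 5 gives concluding comments.

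## 2 Preliminaries

Let $I=\{1,\dots,m\}$. We call a sequence $\{i_k\}_{k\ge0}$ in $I$ *almost cyclic* with constant $C$ if, for every $k\ge1$, each element of $I$ occurs among $i_k,\dots,i_{k+C-1}$.

For $J\subseteq I$, let $L_J$ be the span of $\{a_i\mid i\in J\}$. We write $\|\cdot\|$ for the Euclidean norm and interpret an empty maximum as $0$.

**Lemma 2.1** *There is a constant $\mu>0$, depending only on $A$, such that*

$$\mu\|v\|\le\max_{i\in J}|\langle a_i,v\rangle|\qquad\text{for all } J\subseteq I,\ v\in L_J .$$

**Proof.** If $v\in L_J$ makes the right-hand side zero, then $v$ is orthogonal to itself, so $v=0$. Hence the right-hand side is a norm on $L_J$. All norms on $L_J$ are equivalent, and there are finitely many sets $J$. □

## 3 The SOR method for interval constraints

The method of [12] is as follows, where mid is the median of three numbers and $e_i$ is the $i$th unit vector of $R^m$.

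**Algorithm 3.1.**

*Initialization:* Fix $\omega\in(0,2)$ and an almost cyclic sequence $\{i_k\}$ with constant $C$. Set $x^{(0)}:=x^0$ and $u^{(0)}:=0$.

*Iteration $k$:* With $i=i_k$ and $\alpha_i=\langle a_i,Q^{-1}a_i\rangle$, set

$$
\begin{aligned}
c^{(k)}&:=\operatorname{mid}\left(u_i^{(k)},\ \omega\,\frac{\gamma_i-\langle a_i,x^{(k)}\rangle}{\alpha_i},\ \omega\,\frac{\delta_i-\langle a_i,x^{(k)}\rangle}{\alpha_i}\right),\\
x^{(k+1)}&:=x^{(k)}+c^{(k)}Q^{-1}a_i,\\
u^{(k+1)}&:=u^{(k)}-c^{(k)}e_i .
\end{aligned}
$$

Replace $x$ by $Q^{1/2}x$, $a_i$ by $Q^{-1/2}a_i/\sqrt{\alpha_i}$, $(\gamma_i,\delta_i)$ by $(\gamma_i,\delta_i)/\sqrt{\alpha_i}$, and $u_i$ by $\sqrt{\alpha_i}\,u_i$. This preserves the form of the problem and of the algorithm, and turns the $Q$-norm into the Euclidean norm. In the proofs we therefore assume that **$Q$ is the identity and $\|a_i\|=1$ for all $i$**. The constant $\mu$ refers to these scaled rows.

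Let $Y=\{y\in R^m\mid\gamma\le y\le\delta\}$. For the analysis, choose any $y^{(0)}\in Y$, and obtain $y^{(k+1)}$ from $y^{(k)}$ by changing only the component $i=i_k$, to

$$y_i^{(k+1)}:=\langle a_i,x^{(k)}\rangle+c^{(k)}/\omega . \tag{2}$$

**Lemma 3.1** *For all $k$, we have $x^{(k)}=x^0-A^Tu^{(k)}$, $y^{(k)}\in Y$, and*

$$u_i^{(k)}>0\ \Rightarrow\ y_i^{(k)}=\delta_i,\qquad u_i^{(k)}<0\ \Rightarrow\ y_i^{(k)}=\gamma_i\qquad(i\in I). \tag{3}$$

*Consequently,*

$$\langle u^{(k)},y^{(k)}-y\rangle\ge0\qquad\text{for all } y\in Y. \tag{4}$$

**Proof.** We use induction, the case $k=0$ being clear. The updates preserve the formula for $x^{(k)}$ and change only the component $i=i_k$ of $u^{(k)}$ and $y^{(k)}$. The step $c^{(k)}$ is the point nearest to $u_i^{(k)}$ in the interval with endpoints $\omega(\gamma_i-\langle a_i,x^{(k)}\rangle)$ and $\omega(\delta_i-\langle a_i,x^{(k)}\rangle)$. Thus $\gamma_i\le y_i^{(k+1)}\le\delta_i$. If $u_i^{(k+1)}=u_i^{(k)}-c^{(k)}$ is positive, then $c^{(k)}$ is the right endpoint, and $y_i^{(k+1)}=\delta_i$. The negative case is symmetric. Finally, (3) makes every term of the inner product in (4) nonnegative. □

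## 4 Convergence Theorems

Define

$$V_k=\|x^{(k)}-x^*\|^2+2\langle u^{(k)},y^{(k)}-Ax^*\rangle,\qquad r_k=\max_{i\in I}\left|\langle a_i,x^{(k)}\rangle-y_i^{(k)}\right|,$$

and put $\theta=2/\omega-1>0$ and $M=C+(1-1/\omega)^2$. By (4), $V_k\ge0$.

### 4.1 Global convergence

We first show that the decrease of $V_k$ controls the residual $r_k$.

**Lemma 4.1** *The sequence $\{V_k\}$ is nonincreasing, $r_k\to0$, and*

$$V_k-V_{k+C}\ge\frac{\theta}{M}\,r_{k+C}^2\qquad(k\ge1). \tag{5}$$

**Proof.** Write $i=i_k$, $c=c^{(k)}$ and $t=y_i^{(k+1)}-\langle a_i,x^*\rangle$. By (2), $\langle a_i,x^{(k)}-x^*\rangle=t-c/\omega$. The updates of $x$ and $u$ therefore give

$$
\begin{aligned}
\|x^{(k+1)}-x^*\|^2&=\|x^{(k)}-x^*\|^2+2ct-\theta c^2,\\
\langle u^{(k+1)},y^{(k+1)}-Ax^*\rangle&=\langle u^{(k)},y^{(k+1)}-Ax^*\rangle-ct\ \le\ \langle u^{(k)},y^{(k)}-Ax^*\rangle-ct,
\end{aligned}
$$

where the inequality is (4) with $y=y^{(k+1)}$. Adding twice the second line to the first, we get

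$$V_k-V_{k+1}\ge\theta\,(c^{(k)})^2. \tag{6}$$

Now fix $k\ge1$ and any $i\in I$. Let $l$ be the last of the iterations $k,\dots,k+C-1$ with $i_l=i$. Then $y_i^{(k+C)}=\langle a_i,x^{(l)}\rangle+c^{(l)}/\omega$, so

$$\langle a_i,x^{(k+C)}\rangle-y_i^{(k+C)}=\left(1-\frac1\omega\right)c^{(l)}+\sum_{j=l+1}^{k+C-1}\langle a_i,a_{i_j}\rangle\,c^{(j)} .$$

Since $|\langle a_i,a_{i_j}\rangle|\le1$, the Cauchy–Schwarz inequality gives $r_{k+C}^2\le M\sum_{j=k}^{k+C-1}(c^{(j)})^2$. Together with (6), this proves (5). The sequence $\{V_k\}$ is nonincreasing and nonnegative, so it converges, and (5) gives $r_k\to0$. □

The next lemma is the main step.

**Lemma 4.2** *For all sufficiently large $k$,*

$$\mu\|x^{(k)}-x^*\|\le r_k\qquad\text{and}\qquad V_k=\|x^{(k)}-x^*\|^2. \tag{7}$$

**Proof.** Sort the iteration numbers $k$ into classes according to the sign vector of $u^{(k)}$, an element of $\{-1,0,1\}^m$. There are finitely many classes, so every sufficiently large $k$ belongs to an infinite one. It suffices to prove (7) for all $k$ in an infinite class $K$.

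Let $J$ be the common support of the vectors $u^{(k)}$, $k\in K$. For $k,l\in K$, Lemma 3.1 shows that $x^{(k)}-x^{(l)}\in L_J$ and that $y_i^{(k)}=y_i^{(l)}$ for $i\in J$. Hence, by Lemma 2.1,

$$\mu\|x^{(k)}-x^{(l)}\|\le\max_{i\in J}\left|\langle a_i,x^{(k)}-x^{(l)}\rangle\right|\le r_k+r_l .$$

Since $r_k\to0$, the sequence $\{x^{(k)}\}_{k\in K}$ is Cauchy. Call its limit $\bar x$. As $l\to\infty$ in $K$, we also have $y^{(l)}\to A\bar x$. Thus $\bar x$ is feasible, and $y_i^{(k)}=\langle a_i,\bar x\rangle$ for all $i\in J$ and $k\in K$. We obtain

$$\mu\|x^{(k)}-\bar x\|\le r_k\qquad\text{and}\qquad\langle u^{(k)},y^{(k)}-A\bar x\rangle=0\qquad(k\in K). \tag{8}$$

This is (7), provided that $\bar x=x^*$. For $k\in K$, Lemma 3.1 and (8) give

$$\langle x^0-x^{(k)},\bar x-x^*\rangle=\langle u^{(k)},A\bar x-Ax^*\rangle=\langle u^{(k)},y^{(k)}-Ax^*\rangle\ge0 .$$

In the limit, $\langle x^0-\bar x,\bar x-x^*\rangle\ge0$, and therefore

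$$\|x^0-x^*\|^2\ge\|x^0-\bar x\|^2+\|\bar x-x^*\|^2 .$$

Since $\bar x$ is feasible and $x^*$ is optimal, $\bar x=x^*$. □

**Theorem 4.1** *Suppose that P is feasible, $0<\omega<2$, and $\{i_k\}$ is almost cyclic. Then the iterates $x^{(k)}$ of Algorithm 3.1 converge to $x^*$.*

**Proof.** Combine the inequality in (7) with $r_k\to0$. □

### 4.2 Rate of convergence

The same two lemmas give the rate.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, let $C$ be the almost cyclicality constant. Then, for all sufficiently large $k$,*

$$\|x^{(k+C)}-x^*\|_Q\le\rho\,\|x^{(k)}-x^*\|_Q,\qquad\text{where}\quad\rho=\left(1+\frac{\theta\mu^2}{M}\right)^{-1/2}\in(0,1).$$

*The constant $\rho$ depends only on $A$, $Q$, $\omega$ and $C$.*

**Proof.** For large $k$, (5) and (7) give

$$\|x^{(k)}-x^*\|^2-\|x^{(k+C)}-x^*\|^2=V_k-V_{k+C}\ge\frac{\theta}{M}\,r_{k+C}^2\ge\frac{\theta\mu^2}{M}\,\|x^{(k+C)}-x^*\|^2 .$$

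Rearranging proves the theorem. □

The restriction to large $k$, which is also present in [12], cannot be removed. For an integer $N\ge1$, project $x^0=1$ onto the constraints $-2\le x\le0$ and $-2\le x\le-1/N$, visited alternately in this order with $\omega=1$. Then $C=2$ and $x^*=-1/N$, but $x^{(1)}=x^{(3)}=\dots=x^{(2N+1)}=0$. Related stalling of Dykstra's algorithm is studied in [1].

## 5 Conclusion

For feasible problems, $0<\omega<2$ and almost cyclic row selection, the convergence and eventual linear rate established in [12] follow from one descent inequality and one comparison of iterates with equal dual signs. The proof works directly with Algorithm 3.1 and treats equations, inequalities and intervals alike. Its only geometric input is that a vector in the span of some rows is controlled by its inner products with those rows.

## References

[1] Bauschke, H.H., Burachik, R.S., Herman, D.B. and Kaya, C.Y.: On Dykstra's Algorithm: Finite Convergence, Stalling, and the Method of Alternating Projections. arXiv:2001.06747 (2020).

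[2] Deutsch, F. and Hundal, H.: The Rate of Convergence of Dykstra's Cyclic Projections Algorithm: The Polyhedral Case. *Numerical Functional Analysis and Optimization*, Vol. 15 (1994), 537-565.

[3] Gladin, E. and Ibodova, E.: Boundary Geometry and Global Rates of Cyclic Coordinate Descent for SVM Duals. arXiv:2609.39240 (2026).

[4] Herman, G.T. and Lent, A.: A Family of Iterative Quadratic Optimization Algorithms for Pairs of Inequalities, with Application in Diagnostic Radiology. *Mathematical Programming Study*, Vol. 9, 15-29.

[5] Hildreth, C.: A Quadratic Programming Procedure. *Naval Research Logistics Quarterly*, Vol. 4 (1957), 79-85.

[6] Hoffman, A.J.: On Approximate Solutions of Systems of Linear Inequalities. *Journal of Research of the National Bureau of Standards*, Vol. 49 (1952), 263-265.

[7] Iusem, A.N. and De Pierro, A.R.: On the Convergence Properties of Hildreth's Quadratic Programming Algorithm. *Mathematical Programming*, Vol. 47 (1990), 37-51.

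[8] Lent, A. and Censor, Y.: Extensions of Hildreth's Row-Action Method for Quadratic Programming. *SIAM Journal on Control and Optimization*, Vol. 18 (1980), 444-454.

[9] Luo, Z.-Q. and Tseng, P.: On the Linear Convergence of Descent Methods for Convex Essentially Smooth Minimization. *SIAM Journal on Control and Optimization*, Vol. 30 (1992), 408-425.

[10] Pang, C.H.J.: Nonasymptotic and Asymptotic Linear Convergence of an Almost Cyclic SHQP Dykstra's Algorithm for Polyhedral Problems. arXiv:1707.03081 (2017).

[11] Park, J.: A Sharp Convergence Estimate for Successive Subspace Correction Methods for Composite Quadratic Optimization. arXiv:2612.49630.

[12] Shimazu, Y., Fukushima, M. and Ibaraki, T.: A Successive Over-Relaxation Method for Quadratic Programming Problems with Interval Constraints. *Journal of the Operations Research Society of Japan*, Vol. 36, No. 2 (1993).

[13] Wang, P.-W. and Lin, C.-J.: Iteration Complexity of Feasible Descent Methods for Convex Optimization. *Journal of Machine Learning Research*, Vol. 15 (2014), 1523-1548.
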